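# The errors of simultaneous approximation by neural networks near the boundary of a compact set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feed-forward neural network (FNN) with $n$ smooth neurons in one hidden layer approximates a function of $d$ variables and its derivatives as accurately as a mesh of size $n^{-1/d}$. We prove that it resolves much finer scales near the boundary, and that the gain depends on topology. For every smooth non-polynomial activation function we obtain a local estimate of Timan type. Up to a factor $n^\varepsilon$, its scale is $n^{-1/(d-1)}$ at the outer boundary and $n^{-1/(d-1/2)}$ at the wall of a cavity. For functions whose singularities lie on the boundary, such as solutions of elliptic equations with variable coefficients, the number $d$ in the classical order is therefore replaced by $d-1$ on a smooth domain without cavities, and by $d-1/2$ otherwise. Neither number can be lowered in this generality. For the logistic, tanh and GELU activations, the order with $d-1$ holds on every Lipschitz domain without cavities.

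## 1. Introduction

We begin with notation. Throughout, $d\ge2$, $K\subset\mathbb R^d$ is a nonempty compact set, and $G_\infty$ is the unbounded component of $\mathbb R^d\setminus K$. The bounded components are called *cavities*. Open balls are written $B(x,t)$, and $\Pi_L$ is the space of polynomials of total degree at most $L$. Put
$$\|f\|_k=\max_{|\alpha|\le k}\max_{x\in K}|D^\alpha f(x)|.$$
The local and global moduli of continuity of the derivatives of order $k$ are
$$\omega_k(f;x,t)=\max_{|\beta|=k}\sup_{|z-x|\le t}|D^\beta f(z)-D^\beta f(x)|,\qquad \omega_k(f,t)=\sup_x\omega_k(f;x,t).$$

The set $\mathcal N_{\varphi,n}$ consists of the FNNs
$$N(x)=\sum_{j=1}^n c_j\varphi(w_j\cdot x+b_j),\qquad w_j\in\mathbb R^d,\quad b_j,c_j\in\mathbb R.$$
We always assume that $\varphi\in C^\infty(\mathbb R)$ is not a polynomial. There is then a point $t_0$ with $\varphi^{(l)}(t_0)\ne0$ for all $l\ge0$ (see [1]).

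Adapting a term of Ritter [2], we call $\varphi$ *nearly exponential* if $e^t$ is a limit, locally uniformly with all derivatives, of univariate networks with two neurons. For the logistic, softplus and SiLU functions take $\varphi(t-b)/\varphi(-b)$ with $b\to\infty$. For GELU take $\varphi(t/b-b)/\varphi(-b)$. The case of tanh reduces to the logistic one.

Density of FNNs in norms involving derivatives was proved by Hornik, Stinchcombe and White [3] and by Li [4]. Following quantitative work of Mhaskar [5] and Attali and Pagès [6], Xie and Cao [7] obtained, for $f\in C^k$ and $|\alpha|\le k$,
$$\max_K|D^\alpha f-D^\alpha N|\le Cn^{-(k-|\alpha|)/d}\,\omega_k(f,n^{-1/d}).\tag{1}$$
For the logistic function the exponent $k/d$ is optimal [8, 9]. The recent constructions [10–12] attain the corresponding Sobolev orders with prescribed hidden layers. All these estimates use the same scale $n^{-1/d}$ at every point.

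The argument of [7] starts from Timan's univariate estimate, whose scale is
$$\frac{\sqrt{1-x^2}}{n}+\frac1{n^2},\tag{2}$$
and then passes to an interior cube, which discards the gain at the endpoints. We ask what replaces (2) for multivariate networks. The question matters because simultaneous approximation is used above all for boundary value problems, whose solutions are typically singular only at the boundary.

Fix $r_0>0$ and define two subsets of $\partial K$.

- $\Gamma_{1/2}$ consists of the points of $K$ on the boundary of some open ball of radius $r_0$ disjoint from $K$.
- $\Gamma_1$ consists of those for which the ball can be taken in $G_\infty$. If $\varphi$ is nearly exponential, we also include the points of $K$ that are vertices of an open circular cone in $G_\infty$ of height $r_0$ and fixed aperture.

Both sets are nonempty. Put $\delta_\gamma(x)=\operatorname{dist}(x,\Gamma_\gamma)$ and
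$$\rho_n(x)=\min_{\gamma\in\{1/2,\,1\}}\left\{\Big(\frac{\delta_\gamma(x)^\gamma}{n}\Big)^{1/d}+n^{-1/(d-\gamma)}\right\}.$$
Formally, the term with $\gamma=1/2$ reduces to (2) when $d=1$. Our main result is the following.

*For all $\varepsilon,A>0$ and $f\in C^k(\mathbb R^d)$ there is $N\in\mathcal N_{\varphi,n}$ such that, for $x\in K$, $|\alpha|\le k$ and $\rho=n^\varepsilon\rho_n(x)$,*
$$|D^\alpha f(x)-D^\alpha N(x)|\le C\rho^{k-|\alpha|}\omega_k(f;x,\rho)+Cn^{-A}\|f\|_k.\tag{3}$$

Thus one hidden layer does the work of a mesh graded towards the boundary. We deduce uniform and Sobolev estimates with $d-1$ or $d-1/2$ in place of $d$, and prove lower bounds with the same exponents for unrestricted weights. In particular, for $\varphi=\exp$ and $\varphi=\sin$, removing a small ball from a convex domain changes the exponent of approximation.

Deep networks are known to emulate graded meshes [13], and the geometry of the boundary enters the theory of weighted variation spaces for ReLU networks [14, 15]. Oskolkov [16] found that harmonic functions on a disc are unusually well approximated by ridge functions with free profiles. Dahlke and DeVore [17] obtained the denominator $d-1$ for adaptive wavelet approximation of harmonic functions. In (3) there is one hidden layer, the activation is prescribed, and $f$ satisfies no equation. We know of no earlier estimate of this kind.

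Section 2 finds polynomial spaces that need few neurons. Section 3 approximates boundary layers. Section 4 proves (3) and its consequences, and Section 5 gives the lower bounds. Constants $C,c>0$ may depend on $K$ and the fixed parameters, but not on $n$, on the scales, or on the function being approximated.

## 2. Simultaneous approximation of special polynomials by FNNs

A space $V$ of smooth functions has *cost at most $n$* if there is a sequence of hidden layers, each with at most $n$ neurons, such that every $v\in V$ is a limit of networks built on these layers. Convergence is locally uniform with all derivatives.

The cost of a sum of spaces is at most the sum of their costs. If $\varphi$ is nearly exponential, the span of $n$ functions $e^{w\cdot x}$ with $w\in\mathbb R^d$ has cost at most $2n$.

The next theorem combines the small-weight limit of [5, 7] with the least interpolation idea of de Boor and Ron [18].

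**Theorem 2.1.** *Let $Q(w)$ be $|w|^2$ or one of the coordinates $w_i$. For $J,L\in\mathbb N$, the space*
$$\mathcal P(Q,J,L)=\{P\in\Pi_L:\ Q(D)^JP=0\}$$
*has cost at most $2J(L+1)^{d-1}$. In particular, $\Pi_L$ has cost at most $2(L+1)^d$.*

**Proof.** Let $q=\prod_{j=1}^J(Q-j)$. Its real zero set $Z$ is a union of concentric spheres or parallel hyperplanes, and a polynomial vanishes on $Z$ exactly when $q$ divides it. Hence
$$\dim\Pi_L|_Z=\dim\Pi_L-\dim\Pi_{L-\deg q}\le2J(L+1)^{d-1}.$$
Choose a set $W\subset Z$ of $\dim\Pi_L|_Z$ points such that every element of $\Pi_L$ vanishing on $W$ vanishes on $Z$.

The space $\mathcal P(Q,J,L)$ is spanned by homogeneous polynomials. Let $P$ be one of them, of degree $l$. For $u\in\Pi_l$, with homogeneous part $u_l$ of degree $l$, put
$$\Lambda(u)=(P(D)u)(0)=u_l(D)P.$$
If $u|_W=0$, then $q$ divides $u$, so $Q^J$ divides $u_l$ and $\Lambda(u)=0$. Consequently $\Lambda(u)=\sum_{w\in W}c_wu(w)$ for suitable $c_w$. Taking $u(w)=(w\cdot x)^i$ gives
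$$\sum_{w\in W}c_w(w\cdot x)^i=\begin{cases}0,&i<l,\\ l!\,P(x),&i=l.\end{cases}$$
By Taylor's formula,
$$\frac1{\eta^l\varphi^{(l)}(t_0)}\sum_{w\in W}c_w\varphi(t_0+\eta\,w\cdot x)\longrightarrow P(x)\qquad(\eta\to0),$$
with all derivatives. The hidden layer does not depend on $P$. For the last assertion take $J=L+1$. □

## 3. Simultaneous approximation of a boundary layer by FNNs

A *unit functional* is an expression
$$\mu(u)=\sum_{|\alpha|\le k}\int_KD^\alpha u\,d\mu_\alpha,$$
where the total variations of the measures $\mu_\alpha$ have sum at most $1$. By the Hahn–Banach theorem, $\inf_{v\in V}\|g-v\|_k$ is the supremum of $|\mu(g)|$ over unit functionals annihilating $V$.

Let $E_\kappa$ be the standard fundamental solution of $\kappa^2-\Delta$. If $\Delta u=\kappa^2u$, then $u(y)\cos\kappa s$ is harmonic in $d+1$ variables. Therefore, uniformly in $\kappa\ge 0$, solutions in $B(y,t)$ satisfy
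$$|D^\beta u(y)|\le(C|\beta|/t)^{|\beta|}\sup_{B(y,t)}|u|.\tag{4}$$
Fix $T\ge1$ with $K\subset B(0,T)$, and put $S_T=\{4T\le|y|\le5T\}$.

**Lemma 3.1.** *Let $\kappa=0$ or $\kappa\ge1$, let $\mu$ be a unit functional, and put $U(y)=\mu(E_\kappa(\cdot-y))$. For each compact $K'\subset G_\infty$,*
$$\sup_{K'}|U|\le C\big(\sup_{S_T}|U|\big)^c,$$
*with $C,c$ independent of $\mu$ and $\kappa$.*

**Proof.** Choose a connected open set $O\supset K'\cup S_T$ with compact closure in $G_\infty$. On $O$ we have $|U|\le C$, uniformly in $\kappa$, by the exponential decay of $E_\kappa$. The three-spheres inequality [19] says that a harmonic function bounded by $1$ on a domain and by $\eta$ on a fixed ball is bounded by $C\eta^c$ on each compact subset. Apply it to $U(y)\cos\kappa s$ on $O\times(-1,1)$. □

**Theorem 3.2.** *Let $\gamma\in\{1/2,1\}$, $k\ge0$ and $\varepsilon,A,\delta^*>0$. There are $R,C$ with the following property. For $0<h\le\delta\le\delta^*$ there is a space $V$ of cost at most $C\delta^\gamma h^{-d-\varepsilon}$ such that*
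$$\inf_{v\in V}\|g-v\|_k\le Ch^A$$
*whenever $p\in\Gamma_\gamma$, $g\in C_c^\infty(B(p,\delta))$ and $|D^\beta g|\le h^{-|\beta|}$ for $|\beta|\le R$. The space does not depend on $p$.*

**Proof.** We may assume that $\varepsilon<1$, that $h$ is small, and, after a dilation, that $r_0=1$. Put
$$\tau=\varepsilon/(4d),\qquad m=\lceil h^{-1-\tau}\rceil.$$
The letter $a$ denotes exponents depending only on $d$ and $k$. For large $R$, an error
$$Cm^a(mh)^{-R}\tag{5}$$
is $O(h^A)$.

Let $\delta_0$ be a small constant. For $\delta\ge\delta_0$ take $V=\Pi_{dm}$. Truncating the Chebyshev expansion of $g$ on a cube containing $K$ gives (5). Assume from now on that $\delta<\delta_0$. Case 1 below treats $\gamma=1/2$. For $\gamma=1$ we add the spaces of Cases 2 and 3.

**Case 1: an exterior ball in any component.** Take
$$V=\sum_{i=1}^d\mathcal P\big(w_i,\lceil2m\sqrt\delta\rceil+2,(d+2)m\big).$$
Its cost is at most $C\sqrt\delta\,m^d$. This space is invariant under translations and under permutations and reflections of coordinates. So we may suppose that the ball is $B(0,1)$ and $p_d\ge d^{-1/2}$.

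Write $x=(x',x_d)$ and $v=|x|^2-1$. With $T_1=1+\operatorname{diam}K$, points of $K$ satisfy $(x',v)\in[-T_1,T_1]^{d-1}\times[0,T_1^2]$. Define
$$z=\sqrt{1+v-|x'|^2},\qquad G_0(x',v)=\tfrac12g(x',z),\qquad G_1=G_0/z,$$
and extend both functions by zero. Since $x_d\ge c$ on the support of $g$, they are smooth. They are supported in $|v|\le3\delta$, their derivatives of order $j\le R$ are $O(h^{-j})$, and
$$g(x)=G_0(x',v)+x_dG_1(x',v).\tag{6}$$

Substitute $x_i=T_1\cos\phi_i$ for $i<d$, and $v=T_1^2\sin^2(\phi_d/2)$. The $R$th derivatives of $G_0,G_1$ in $\phi_i$, $i<d$, are $O(h^{-R})$. On their support $|dv/d\phi_d|\le C\sqrt\delta$. By the chain rule and $h\le\delta$, the $R$th derivatives in $\phi_d$ are at most
$$C\max_{i\le R}h^{-i}\delta^{\max(0,\,i-R/2)}\le C(\sqrt\delta/h)^R.$$
Thus the cosine coefficient of index $j\ne0$ is at most $C(h[j])^{-R}$, where
$$[j]=\max(j_1,\dots,j_{d-1},j_d/\sqrt\delta).$$
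By Markov's inequality, the corresponding product of Chebyshev polynomials has $C^k$ norm $O([j]^{2k})$. Keeping the terms with $[j]\le m$ and substituting in (6), we obtain an element of $V$ with error (5).

**Case 2: an exterior ball $B(y,1)\subset G_\infty$.** Put $q=\lceil14m\sqrt\delta\rceil$, so that $q\le m$. With a large integer constant $b$, take
$$V=\Pi_{bq}+\sum_{i\ge0,\ 2^iq\le m}\mathcal P\big(|w|^2,\lceil q/2^i\rceil,b2^iq\big).$$
Its cost is at most
$$C(q^2m^{d-2}\log m+m^{d-1})\le C\delta m^d\log m.$$
Let $\mu$ be a unit functional annihilating $V$. Write $x=y+r\sigma$ with $|\sigma|=1$, so that $r\ge1$ on $K$. For a real $L^2$-normalized spherical harmonic $Y$ of degree $l\le m$, the function $H(z)=\mu(r^{-z}Y(\sigma))$ is entire, and
$$|H(z)|\le Cm^a(1+|z|)^k\qquad(\operatorname{Re}z\ge0).\tag{7}$$

*Step 1: approximate zeros of $H$.* Put $\ell=\max(l+d,6q)$ and
$$\Lambda=\begin{cases}\{l+2j:\ 1\le j\le q\},&l<4q,\\ \{l+d-2-2j:\ 0\le j<\lceil q^2/l\rceil\},&l\ge4q.\end{cases}$$
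In both cases $\Lambda$ is a progression of difference $2$ in $[1,\ell]$ whose sum is at least $q^2/2$. Also $\ell\le6m$. We claim that, if $b$ is large enough,
$$|H(\lambda)|\le e^{-4\ell}\qquad(\lambda\in\Lambda).\tag{8}$$

For $l<4q$, write $r^{-\lambda}Y=(r^2)^{-l-j}\,r^lY$. The factor $r^lY$ is a polynomial. Replace $u^{-l-j}$, where $u=r^2\in[1,T_1^2]$, by its Taylor polynomial of degree $L$ at $T_1^2$. By Cauchy's estimates the resulting error in $\|\cdot\|_k$ is at most $C^qe^{-cL}$. We may take $L=\lfloor(b-4)q/2\rfloor$, and (8) follows.

For $l\ge4q$, choose $i$ with $2^iq\le l<2^{i+1}q$. The functional $\mu_j(u)=\mu(r^{2j}u)$ has norm at most $C^l$. Since $\Delta^{j+1}(r^{2j}u)=0$ for harmonic $u$, it annihilates the harmonic polynomials of degree at most $L=b2^iq-2j\ge(b/2-1)l$.

Expansion of $E_0$ in harmonic polynomials shows that $U(y')=\mu_j(E_0(\cdot-y'))$ is bounded by $C^le^{-cL}$ on $S_T$. All the possible spheres $|y'-y|=1/2$ lie in one compact subset of $G_\infty$. Lemma 3.1 gives a bound of the same form on them. Now (8) follows from the single-layer formula
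$$r^{2-d-l}Y(\sigma)=(2l+d-2)2^l\int_{\mathbb S^{d-1}}E_0(x-y-\sigma'/2)\,Y(\sigma')\,d\sigma',\qquad r>\tfrac12.$$

*Step 2: a bound on a semicircle.* As in Müntz–Jackson theory [20], introduce the Blaschke product
$$\mathcal B(z)=\prod_{\lambda\in\Lambda}\frac{z-\lambda}{z+\lambda}.$$
With $J=\#\Lambda$, the spacing of $\Lambda$ gives
$$\sum_{\lambda\in\Lambda}\frac1{|\mathcal B'(\lambda)|}\le2\ell\sum_{i=0}^{J-1}\frac{\ell^{J-1}}{i!\,(J-1-i)!}\le2\ell e^{2\ell}.$$
By (8), the residues of $H(z)/((1+z)^k\mathcal B(z))$ in the right half-plane have absolute sum at most $1$. The sum of the principal parts is therefore bounded by $1$ on the imaginary axis and on $|z|=7m$. Subtract it, and apply (7) and the maximum principle for bounded functions in a half-plane. For $|z|=7m$ and $\operatorname{Re}z\ge0$ we obtain
$$|H(z)|\le Cm^a|\mathcal B(z)|\le Cm^a\exp\Big(-\frac{\operatorname{Re}z}{2(7m)^2}\sum_{\lambda\in\Lambda}\lambda\Big)\le Cm^ae^{-\delta\operatorname{Re}z}.\tag{9}$$

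*Step 3: expansion of $g$.* Write $g=\sum_Yu_Y(\log r)Y(\sigma)$ in an orthonormal basis of spherical harmonics. Repeated integration by parts with the spherical Laplacian shows that the terms of degree greater than $m$ contribute at most (5).

Each $u_Y$ is supported in $[-2\delta,\delta]$. Hence $\Phi(z)=\int u_Y(t)e^{zt}\,dt$ satisfies
$$|\Phi(z)|\le C(h|z|)^{-R}e^{\delta\operatorname{Re}z}\qquad(\operatorname{Re}z\ge0).$$
By Fourier inversion,
$$\mu(u_YY)=\frac1{2\pi i}\int_{i\mathbb R}\Phi(z)H(z)\,dz.$$
Replace the segment $|z|\le7m$ by the right semicircle. By (7) and (9), the integral is bounded by (5). Summing over the $O(m^{d-1})$ harmonics of degree at most $m$ settles Case 2.

**Case 3: an exterior cone in $G_\infty$, with $\varphi$ nearly exponential.** After halving the aperture, we may take the axes from a fixed finite set and treat each axis separately. An invertible linear change of variables preserves cost, and alters $\delta$ and the derivative bounds only by constants. We may therefore assume
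$$\{p+v:\ 0<|v|<3,\ \angle(v,e_d)<\theta\}\subset G_\infty,\qquad \theta':=\frac{\pi}{2+2\tau}<\theta<\frac\pi2.$$
Put
$$J=\lceil\delta h^{-1-\tau}\rceil,\qquad J'=J+k+d,\qquad L=\lceil h^{-1-3\tau}\rceil,$$
$$\eta=h^{A+k+d+3},\qquad\kappa_j=h^{-1}\sqrt{1+j\eta}.$$
With a large integer constant $b$, let $W$ be a geodesic $1/(2bL)$-net of $\mathbb S^{d-1}$ with $O(L^{d-1})$ points. Take
$$V=\operatorname{span}\{e^{\kappa_j\sigma\cdot x}:\ 1\le j\le J',\ \sigma\in W\}.$$
Its cost is at most $CJL^{d-1}\le C\delta h^{-d-\varepsilon}$. Let $\mu$ be a unit functional annihilating $V$. In the first two steps fix $\kappa=\kappa_j$ and put $U(y')=\mu(E_\kappa(\cdot-y'))$.

*Step 1: $U$ is small away from $K$.* On the sphere, $\sigma\mapsto\mu(e^{\kappa\sigma\cdot x})$ differs from its Taylor polynomial of degree $bL$ by at most $(C\kappa/L)^{bL}\le h^{\tau bL}$. It vanishes on $W$. Bernstein's inequality on great circles therefore gives
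$$|\mu(e^{\kappa\sigma\cdot x})|\le3h^{\tau bL}\qquad(|\sigma|=1).$$
For a spherical harmonic $Y$ of degree $l$, the Funk–Hecke formula reads
$$\int_{\mathbb S^{d-1}}e^{\kappa\sigma\cdot x}Y(\sigma)\,d\sigma=\iota_l(\kappa|x|)Y(x/|x|),\qquad\iota_l(t)=(2\pi)^{d/2}t^{1-d/2}I_{l+d/2-1}(t).$$
The power series of the modified Bessel function shows that $\iota_l(t)/t^l$ increases and that $\iota_l(t)\ge c(t/2)^l/(l+d)!$. For $y'\in S_T$, separation of variables in $|x|\le3T$ gives
$$E_\kappa(x-y')=\sum_Yc_Y\frac{\iota_l(\kappa|x|)}{\iota_l(3\kappa T)}Y(x/|x|),\qquad|c_Y|\le C.$$
The terms with $l>L$ sum to $O(e^{-cL})$ on $|x|\le2T$, and hence in $\|\cdot\|_k$ by (4). On each remaining term $|\mu|$ is at most $C(L+d)!\,h^{\tau bL}$, which is at most $e^{-L}$ for large $b$. By Lemma 3.1, $|U|\le Ce^{-cL}$ on each fixed compact subset of $G_\infty$.

*Step 2: $U$ is small near $p$.* Put $y=p+2\delta e_d$. For $y'\in B(y,\delta/2)$ let $p'=y'-\delta e_d$. Then $\operatorname{dist}(p',K)\ge\delta/3$, and the parallel cone of height $2$ with vertex $p'$ lies in $G_\infty$. For $x\in K$ and real $t$,
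$$|x-p'-te_d|^2=(t-\zeta)(t-\bar\zeta),$$
where $\operatorname{Im}\zeta\ge0$, $|\zeta|\ge\delta/3$, and either $\arg\zeta\ge\theta$ or $|\zeta|\ge2$.

Now let $t$ range over the sector $\Sigma=\{0<|t|<1,\ |\arg t|<\theta'\}$. The product is a nonpositive real number only if $\operatorname{Re}t=\operatorname{Re}\zeta$ and $|\operatorname{Im}t|\ge\operatorname{Im}\zeta$, which is impossible in $\Sigma$. Its principal square root $r$ is therefore holomorphic, with $\operatorname{Re}r>0$ and $|r|\ge c\delta$.

The kernel $E_\kappa$ and its derivatives are combinations, with polynomial coefficients, of the functions $(\kappa/r)^\nu\mathsf K_\nu(\kappa r)$. The Macdonald function $\mathsf K_\nu(z)$ is bounded for $\operatorname{Re}z\ge0$, $|z|\ge c$. So $t\mapsto U(p'+te_d)$ extends holomorphically to $\Sigma$, with bound $Ch^{-a}$. By Step 1 it is $O(e^{-cL})$ on $[1/2,1)$.

The harmonic measure of this slit at $t=\delta$ is at least $c\delta^{1+\tau}$, as one sees by mapping $\Sigma$ to a half-disc by $t^{1+\tau}$. Since $L\delta^{1+\tau}\ge Jh^{-\tau}/2$, the two-constants theorem gives $|U(y')|\le Ch^{-a}\exp(-cJh^{-\tau})$. By (4),
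$$|D^\beta U(y)|\le h^{-CJ}\exp(-cJh^{-\tau})\qquad(|\beta|\le2J).\tag{10}$$

*Step 3: approximation of $g$ by multipoles at $y$.* Let $\tilde g(x)=g(y+hx)$, which is supported in $|x|\le3\delta/h$, and put $G(\xi)=(1+|\xi|^2)^{k+d}\,\widehat{\tilde g}(\xi)$. Then
$$|D^\beta G(\xi)|\le C(\delta/h)^{d+|\beta|}(1+|\xi|)^{2k+2d-R}.$$
Choose an integer $R'$ with $\tau R'\ge A+k+d$, and take $R>2R'+2k+2d$. Stereographic projection turns $G$ into a function on $\mathbb S^d$ with $C^{R'}$ norm at most $C(\delta/h)^{d+R'}$.

In these coordinates a spherical polynomial of degree $J$ has the form $P(\xi)/(1+|\xi|^2)^J$ with $\deg P\le2J$. Jackson's theorem on the sphere gives one that approximates $G$ uniformly within
$$C(\delta/h)^{d+R'}J^{-R'}\le Ch^{A+k}.$$
It is bounded by $Ch^{-d}$, so the coefficients of $P$ have absolute sum at most $C^Jh^{-d}$. Replacing the denominator $(1+|\xi|^2)^{J'}$ by $\prod_{j=1}^{J'}(1+j\eta+|\xi|^2)$ causes a relative change of at most $J'^2\eta$. Hence
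$$\Big|\widehat{\tilde g}(\xi)-\frac{P(\xi)}{\prod_{j=1}^{J'}(1+j\eta+|\xi|^2)}\Big|\le Ch^{A+k}(1+|\xi|^2)^{-k-d}.$$
The partial fraction coefficients of the reciprocal of this product are at most $\eta^{-J'}$. Inverting the Fourier transform and rescaling, we obtain
$$\Big\|g-\sum_{j\le J'}\sum_{|\beta|\le2J}c_{j\beta}D^\beta E_{\kappa_j}(\cdot-y)\Big\|_k\le Ch^A,\qquad\sum|c_{j\beta}|\le h^{-CJ}.$$
Together with (10), this gives $|\mu(g)|\le Ch^A$. Theorem 3.2 is proved. □

## 4. Pointwise and global errors of simultaneous approximation by FNNs

We can now prove the main result.

**Theorem 4.1.** *Let $k\ge0$ and $\varepsilon,A>0$. For each $n$ there are a hidden layer of at most $n$ neurons and a linear map $f\mapsto N$ into its span such that (3) holds for all $f\in C^k(\mathbb R^d)$, $x\in K$ and $|\alpha|\le k$.*

**Proof.** We may assume that $\varepsilon<1$ and $n$ is large. Put
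$$\nu=n^{1-\varepsilon},\qquad h_\gamma=\nu^{-1/(d-\gamma)},\qquad r_\gamma(x)=\Big(\frac{(\delta_\gamma(x)+h_\gamma)^\gamma}{\nu}\Big)^{1/d},\qquad r=\min_\gamma r_\gamma.$$
Then $h_\gamma\le r_\gamma\le\delta_\gamma+h_\gamma$. The function $r$ is Lipschitz with constant $1/2$, and $1/n\le r\le n^\varepsilon\rho_n$.

The usual Whitney construction gives $O(n^d)$ balls $B_i=B(x_i,r(x_i)/10)$ with $x_i\in K$ and bounded overlap. It also gives $\chi_i\in C_c^\infty(B_i)$ with $\sum\chi_i=1$ near $K$ and $|D^\beta\chi_i|\le C_\beta r(x_i)^{-|\beta|}$.

For each $i$ choose $\gamma$ with $r(x_i)=r_\gamma(x_i)$, and choose $\delta=2^jh_\gamma$ such that
$$\delta/4<\delta_\gamma(x_i)+h_\gamma\le\delta/2.$$
Put $h=((\delta/4)^\gamma/\nu)^{1/d}$. Then $h\le r(x_i)\le\delta$, $c/\nu\le h\le C\nu^{-1/d}$, and $B_i$ lies in a ball of radius $\delta$ centred on $\Gamma_\gamma$.

The space given by Theorem 3.2 has cost at most $C\delta^\gamma h^{-d-\varepsilon}\le C\nu^{1+\varepsilon}$. Only $O(\log n)$ pairs $(\gamma,\delta)$ occur. The sum $V$ of these spaces thus has cost at most $Cn^{1-\varepsilon^2}\log n\le n$. For any prescribed $A'$, and a corresponding $R$, we can arrange that
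$$\inf_{v\in V}\|g-v\|_k\le Cn^{-A'}\quad\text{if }g\in C_c^\infty(B_i)\text{ and }|D^\beta g|\le r(x_i)^{-|\beta|}\text{ for }|\beta|\le R.\tag{11}$$

Take $A'=A+d$. By (11), the functions $\chi_i(x)(x-x_i)^\beta/\beta!$ with $|\beta|\le k$ are within $Cn^{-A-d}$ of networks $N_{i\beta}$ on a common hidden layer. Define
$$N=\sum_{i,\beta}D^\beta f(x_i)N_{i\beta}.$$
If $P_i$ is the Taylor polynomial of $f$ of degree $k$ at $x_i$, then
$$\Big\|N-\sum_i\chi_iP_i\Big\|_k\le Cn^{-A}\|f\|_k.$$
For $x\in K\cap B_i$ the numbers $r(x)$ and $r(x_i)$ are comparable, and Taylor's formula gives
$$|D^\beta(f-P_i)(x)|\le Cr(x)^{k-|\beta|}\omega_k(f;x,r(x)).$$
Leibniz's rule applied to $\sum_i\chi_i(f-P_i)$ yields (3). □

With the global modulus, no accuracy need be lost in the interior, so the next result contains (1).

**Corollary 4.2.** *Let $f\in C^k(\mathbb R^d)$ be supported in a fixed ball. There is $N\in\mathcal N_{\varphi,n}$ such that, with $\rho=\min\{n^{-1/d},n^\varepsilon\rho_n(x)\}$,*
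$$|D^\alpha f(x)-D^\alpha N(x)|\le C\rho^{k-|\alpha|}\omega_k(f,\rho)\qquad(x\in K,\ |\alpha|\le k).$$

**Proof.** Let $m=cn^{1/d}$, and define $f_m$ by multiplying $\hat f$ by a smooth cutoff at frequency $m$. By Bernstein's inequality, a Taylor polynomial of degree $O(m)$ approximates $f_m$ in $\|\cdot\|_k$ within $Ce^{-m}\sup|f|$. For small $c$ it needs at most $n/2$ neurons.

The remainder $u=f-f_m$ satisfies
$$\omega_k(u,t)\le C\omega_k(f,t),\qquad|D^\beta u|\le Cm^{|\beta|-k}\omega_k(f,1/m)\quad(|\beta|\le k).$$
Repeat the preceding proof for $u$ with $\lfloor n/2\rfloor$ neurons, taking $P_i=0$ whenever $r(x_i)>1/m$. This gives the estimate up to a term $Cn^{-A}\|f\|_{C^k(\mathbb R^d)}$. That term is absorbed when $A\ge k+1$, because $\rho\ge1/n$ and the support condition gives $\|f\|_{C^k(\mathbb R^d)}\le Cn\,\omega_k(f,1/n)$. □

Now let $\Omega$ be a bounded domain, $K=\overline\Omega$ and $\delta_\Omega(x)=\operatorname{dist}(x,\partial\Omega)$. For a suitable radius and aperture, $\partial\Omega=\Gamma_\gamma$ in the following cases.

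| Domain | Activation | $d-\gamma$ |
|---|---|---|
| convex, or $C^2$ without cavities | any smooth non-polynomial | $d-1$ |
| Lipschitz without cavities | nearly exponential | $d-1$ |
| $C^2$ with cavities | any smooth non-polynomial | $d-1/2$ |

We consider functions $f\in C^\infty(\Omega)$ whose derivatives may blow up at the boundary:
$$|D^\beta f(x)|\le\delta_\Omega(x)^{-d-|\beta|}\qquad(x\in\Omega,\ |\beta|\le R).\tag{12}$$
Suppose that $f$ is an integrable solution of a linear uniformly elliptic equation whose coefficients and right side have bounded derivatives of all orders. Rescaled interior estimates show that, for every $R$, a positive multiple of $f$ satisfies (12). No boundary condition is needed.

**Theorem 4.3.** *Suppose that $\partial\Omega=\Gamma_\gamma$. Fix $k\ge0$, $s,\varepsilon,A>0$ and $1\le p<\infty$, and put $h=n^{\varepsilon-1/(d-\gamma)}$. There are $R,C$ such that the following hold for every $f$ satisfying (12).*

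*(i) If $f\in C^k(\mathbb R^d)$ and $\|f\|_k\le1$, there is $N\in\mathcal N_{\varphi,n}$ with*
$$\max_K|D^\alpha f-D^\alpha N|\le Ch^{k-|\alpha|}\omega_k(f,h)+Cn^{-A}\qquad(|\alpha|\le k).$$

*(ii) If $\|f\|_{W^{s,p}(\mathbb R^d)}\le1$, there is $N\in\mathcal N_{\varphi,n}$ with*
$$\|f-N\|_{W^{j,p}(\Omega)}\le Ch^{s-j}\qquad(j=0,1,\dots,\lfloor s\rfloor).$$

**Proof.** Use the construction of Theorem 4.1 with $r=r_\gamma$. Call $B_i$ a boundary ball if $\delta_\Omega(x_i)\le h_\gamma$. For such a ball $r(x_i)\le2h_\gamma\le2h$.

Every other ball lies in $\Omega$, at distance at least $\frac25r(x_i)$ from $\partial\Omega$. For these balls put $g_i=\chi_if$. For boundary balls put $g_i=\chi_iP_i$, where $P_i$ is the Taylor polynomial in case (i), and the averaged Taylor polynomial on $B_i$ of degree $\lceil s\rceil-1$ in case (ii). In all cases
$$|D^\beta g_i|\le Cn^dr(x_i)^{-|\beta|}\qquad(|\beta|\le R).$$
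By (11), a network approximates $\sum g_i$ and the required derivatives within any prescribed negative power of $n$.

It remains to estimate $\sum\chi_i(f-P_i)$, where only boundary balls occur. In case (i) use Taylor's formula as before. In case (ii) use the Bramble–Hilbert inequality for integer and fractional orders [21],
$$|f-P_i|_{W^{l,p}(B_i)}\le Cr(x_i)^{s-l}|f|_{W^{s,p}(B_i)}\qquad(0\le l\le\lfloor s\rfloor),$$
together with Leibniz's rule and bounded overlap. □

## 5. Lower bounds for the errors of simultaneous approximation

Let $\Omega$ be a bounded Lipschitz domain. Fix $R$, $s>0$ and an integer $0\le j\le s$. Put
$$\mathcal E_n=\sup_f\inf_{N\in\mathcal N_{\varphi,n}}\|f-N\|_{W^{j,2}(\Omega)},$$
where $f$ satisfies (12) and $\|f\|_{W^{s,2}(\mathbb R^d)}\le1$. All parameters of $N$ are unrestricted and may depend on $f$.

**Theorem 5.1.** *For all large $n$ the following hold.*

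*(i) If $\varphi$ is $\exp$, $\sin$, $\tanh$ or the logistic function, then $\mathcal E_n\ge c(n\log n)^{-(s-j)/(d-1)}$.*

*(ii) If $\overline\Omega$ has a cavity and $\varphi$ is $\exp$ or $\sin$, then $\mathcal E_n\ge cn^{-(s-j)/(d-1/2)}$.*

**Proof.** Unmarked norms in this proof are $L^2$ norms. Fix a nonzero smooth product $\psi(x)=\psi_0(x')\psi_1(x_d)$ with nonnegative factors, supported in $B(0,1/2)$.

Take $1/m$-separated points $x_i$ with $B(x_i,1/(2m))\subset\Omega$ and $\delta_\Omega(x_i)\le2/m$. For signs $\sigma_i$, put $u=\sum\sigma_i\psi(m(\cdot-x_i))$. For small $c$, the function $cm^{-s}u/\|u\|$ is admissible in the definition of $\mathcal E_n$. Put $\Psi=\partial_d^j\psi$ and
$$g=\sum_i\sigma_i\Psi(m(\cdot-x_i)).$$
To prove $\mathcal E_n\ge cm^{j-s}$, it suffices to choose the points and signs so that
$$\|g-F\|_{L^2(\Omega)}\ge c\|g\|\qquad\text{for all }F\in\mathcal N_{\varphi^{(j)},n}.\tag{13}$$

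(i) We use the sign-counting method, as in [8, 9, 22]. On each vertical line of $m^{-1}\mathbb Z^d$ meeting a fixed ball well inside $\Omega$, take the highest lattice point in $\Omega$ with $\delta_\Omega\ge1/m$. This gives $M\asymp m^{d-1}$ admissible points.

Suppose that every choice of signs admits an $F$ with $\|g-F\|_{L^2(\Omega)}\le\|g\|/3$. By averaging there is a shift $z$ with $\Psi(mz)\ne0$ and
$$\sum_i|\sigma_i\Psi(mz)-F(x_i+z)|^2\le\tfrac19M\Psi(mz)^2.$$
One of the networks $\pm F(\cdot+z)$ then has sign $\sigma_i$ at $x_i$ for all but $M/9$ indices.

After a translation, $mx_i\in\{0,\dots,Cm\}^d$. The value of a network at $x_i$, cleared of positive denominators, is a polynomial of degree $O(mn)$ in $O(n)$ variables. These variables are the outer coefficients, the exponentials of the thresholds, and the exponentials of the weight coordinates divided by $m$. For $\sin$, use sines and cosines in place of exponentials.

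By Warren's theorem [23], $M$ polynomials of degree at most $D$ in $q$ variables have at most $(CDM)^q$ sign vectors. Each of these agrees, outside at most $M/9$ places, with at most $2^{2M/3}$ choices of signs. Hence $M\le Cn\log(mn)$. This is false for $m=\lceil C_1(n\log n)^{1/(d-1)}\rceil$ with $C_1$ large, so (13) holds for some choice of signs.

(ii) Let $G$ be a cavity. After a translation and a dilation, assume that $K\subset(-1,1)^d$, $G\subset\{x_d<0\}$ and $0\in\partial G$. Choose $0<\eta<1$ with
$$\{x:\ 0<\operatorname{dist}(x,G)<4\eta\}\subset\Omega.$$
Take the single bump $g(x)=\Psi(mx-e_d)$, where $m=\lceil C_1n^{1/(d-1/2)}\rceil$, and put $e=\|g-F\|_{L^2(\Omega)}$. All translates of $F$ lie in a complex space $V$ of exponential sums with $\dim V\le2n$.

We first show that, around the cavity, $F$ is close to a trigonometric polynomial with $O(n)$ integer frequencies. Put $O=\{x:\operatorname{dist}(x,G)<2\eta\}$ and $F_0=F1_O$. For $z\in B=B(0,\eta)$, the function
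$$e_z(x)=F_0(x+z)-1_O(x)F(x+z)$$
vanishes unless $\eta<\operatorname{dist}(x+z,G)<3\eta$. That shell lies in $\Omega$, and $g=0$ on it. Hence $\|e_z\|\le e$.

Take orthonormal Fourier coefficients on $(-\pi,\pi)^d$. For $\xi\in\mathbb Z^d$,
$$\widehat{F_0}(\xi)e^{i\xi\cdot z}=v_\xi(z)+\widehat{e_z}(\xi)\qquad\text{with }v_\xi\in V.$$
Let $\mathsf P$ be the orthogonal projection of $L^2(B)$ onto $V|_B$. Parseval's identity gives
$$\sum_\xi|\widehat{F_0}(\xi)|^2\,\|(I-\mathsf P)e^{i\xi\cdot z}\|_{L^2(B)}^2\le|B|e^2,\qquad\sum_\xi\|\mathsf Pe^{i\xi\cdot z}\|_{L^2(B)}^2\le2n(2\pi)^d.$$
By the second inequality, the set $\Xi$ of frequencies with $\|\mathsf Pe^{i\xi\cdot z}\|_{L^2(B)}^2>|B|/2$ has at most $Cn$ elements. By the first, the Fourier sum $S$ of $F_0$ over $\Xi$ satisfies $\|F_0-S\|\le\sqrt2\,e$ on the cube. Since $O\cap\{x_d>0\}\subset\Omega$,
$$\|g-S\|_{L^2((-\pi,\pi)^{d-1}\times(0,1))}\le3e.\tag{14}$$

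Now take Fourier coefficients $g_{\xi'}(t)$ and $S_{\xi'}(t)$ in the first $d-1$ variables. For at least half of the $\xi'\in\mathbb Z^{d-1}$ with $|\xi'|\le m$, the sum $S_{\xi'}$ has at most $J=Cn/m^{d-1}$ terms. Since $|\widehat{\psi_0}|\ge c$ on the unit ball, these $\xi'$ carry a fixed fraction of $\|g\|^2$.

By Erdélyi's inequality [24], a linear combination $v$ of at most $J$ functions $e^{i\lambda t}$ with real $\lambda$ satisfies $\max_{[0,1]}|v|\le CJ\|v\|_{L^2(0,1)}$, with an absolute constant. For large $C_1$ the ratio $J^2/m$ is small, so for the selected $\xi'$,
$$\|S_{\xi'}\|_{L^2(0,2/m)}\le\|S_{\xi'}\|_{L^2(2/m,1)}.$$
As $g_{\xi'}$ is supported in $(0,2/m)$, it follows that
$$\|g_{\xi'}\|\le2\|g_{\xi'}-S_{\xi'}\|_{L^2(0,1)}.$$
Squaring, summing and using (14), we obtain (13). Theorem 5.1 is proved. □

**Remark.** For $\varphi=\exp$ or $\sin$ on any bounded $C^2$ domain, Theorems 4.3 and 5.1 determine the exponent of $\mathcal E_n$ as $R\to\infty$. It is $(s-j)/(d-1)$ if there is no cavity and $(s-j)/(d-1/2)$ if there is one. These are therefore the best exponents valid for all smooth non-polynomial activations. For logistic and tanh networks the exponent is exactly $(s-j)/(d-1)$ on every Lipschitz domain without cavities, which in the plane is twice the classical value.

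We have not decided whether a cavity also slows down logistic networks, or how far the factor $n^\varepsilon$ can be reduced. As in [5, 7], the upper bounds count neurons and place no bound on the outer coefficients.
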